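# A Cube-Root Battery Capacity Law for Multiplier-Based Energy Management With Strongly Concave Duals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Real-time storage controllers commonly fix a Lagrange multiplier before each slot and then minimize the resulting Lagrangian. One such scheme, the OLAM of Li, Chen, Wang, and Giannakis, has an $\mathcal O(\mu)$ optimality gap with battery capacity $\mathcal O(\log^2(\mu)/\sqrt\mu)$. This paper determines how far any multiplier scheme can improve that tradeoff. The benchmark is theirs: the optimal causal cost with the same batteries. States are i.i.d., and the cost is Lipschitz and strongly convex in the charging vector. It may couple any fixed number of batteries. We prove that dispatching through multipliers forfeits at most a constant amount of capacity and, for large batteries in nondegenerate systems, at least a constant amount. If the per-slot duals are locally strongly concave and every battery is active, capacity $\Theta(\mu^{-1/3})$ is therefore necessary and sufficient. Without strong concavity, the worst-case requirement is $\Theta(\mu^{-1/2})$. For separable quadratic costs with slack rate limits, a closed-form learning rule attains the cube-root law, while every tuning of OLAM needs $\Omega(\sqrt{\log(1/\mu)/\mu})$.**

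***Index Terms*—Energy storage, microgrids, Lagrange duality, lower bounds, online learning.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $N$, $2B$ | Number of batteries, and capacity of each |
| $s_t$, $q_t$, $b_t$, $\lambda_t$ | State, battery levels, charging vector, and multiplier |
| $\mathcal R$, $\bar b$ | Box of charging rates, and largest rate |
| $\Phi^*(B)$, $\Phi^{\rm M}(B)$ | Optimal cost of causal schedules, and of multiplier schemes |
| $\tilde\Phi$, $\Lambda$ | Optimal value and set of maximizers of the dual |

## I. INTRODUCTION

Batteries let a microgrid move energy from cheap slots to expensive ones, but they are costly to install. It therefore matters how much of the installed capacity a controller puts to use. Many real-time controllers summarize the past by a multiplier, which acts as a price on stored energy and leaves a static dispatch problem in each slot.

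Stochastic dual gradient (SDG) schemes make this price affine in the battery level. They need capacity $\mathcal O(1/\mu)$ for a gap of $\mu$ [2], [3]. Building on [4], [5], the online learning-aided management (OLAM) scheme of [1] adds a learned offset and lowers the requirement to $\mathcal O(\log^2(\mu)/\sqrt\mu)$. This resembles the square-root law of Berry and Gallager [6] and the related tradeoffs in [7], [8], which suggests that only a logarithm remains to be gained.

However, the square-root law compares a controller with an *unlimited* buffer. The guarantee in [1, Th. 2] compares it with the best causal controller having the *same* batteries, and the law gives no lower bound for that comparison. Gaps to an exact optimum have been bounded from above for diffusion-based policies [9], [10]. Multipliers are known to describe optimal storage schedules when costs are known in advance [11]. Recent lower bounds for storage concern regret against hindsight [12] or under adversarial inputs [13]. To our knowledge, the loss caused by fixing the multiplier before the slot has not been determined.

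**TABLE I. Capacity needed for gap $\mu$ with i.i.d. states**

| Reference | Setting | Capacity | Converse for all multiplier schemes |
|---|---|---|---|
| [2], [3] | SDG | $\mathcal O(1/\mu)$ | No |
| [1] | Smooth, strongly concave duals | $\mathcal O(\log^2(\mu)/\sqrt\mu)$ | No |
| This work | Smooth duals, worst case | $\Theta(\mu^{-1/2})$ | Yes |
| This work | Smooth, locally strongly concave duals, active batteries | $\Theta(\mu^{-1/3})$ | Yes |

For i.i.d. states and Lipschitz, strongly convex costs, we obtain the following results (see Table I).

c1) A multiplier scheme that does not know the state distribution matches the exact optimum for batteries that are smaller by an explicit constant. Under a nondegeneracy condition, every multiplier scheme forfeits a positive constant once the batteries are large (Theorems 1 and 2).

c2) These two bounds give the tight exponents in Table I (Theorem 3).

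c3) For the separable quadratic costs tested in [1], with slack rate limits, a closed-form rule has gap $\Theta(B^{-3})$. OLAM has gap $\Omega(B^{-2}\log B)$ however it is tuned (Theorem 4).

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\langle X_t\rangle:=\limsup_T T^{-1}\sum_{t\le T}\mathbb E X_t$. The operator $\mathbb E_t$ conditions on $s_1,\dots,s_{t-1}$ and on the controller's random seed. The letters $c,K$ denote positive constants that may change between lines. They may depend on the instance, including $N$, but not on $B$.

## II. SYSTEM MODELING

### A. Storage and Cost

Battery levels are measured from half charge and obey
$$q_{t+1}=q_t+b_t\in Q_B:=[-B,B]^N,\qquad b_t\in\mathcal R.\tag{1}$$
Here $\mathcal R$ is a compact box with the origin in its interior, and $\bar b:=\max_{b\in\mathcal R}\|b\|_\infty$. Capacities in fixed unequal proportions are covered by rescaling units. Let $\Pi_B$ be the projection onto $Q_B$, and let $d(q):=B-\|q\|_\infty$ be the distance to the nearest capacity limit.

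Let $C(b;s)$ be the least cost of serving the load and charging $b$ in state $s$, after optimizing generation, line flows, and grid exchange. Subtracting a term that does not depend on $b$, we take $C(0;s)=0$. Two assumptions hold throughout.

**(as1)** The states $s_t$ are i.i.d.

**(as2)** $C$ is measurable. Each $C(\cdot;s)$ is $m$-strongly convex on $\mathcal R$ and $G$-Lipschitz in the $\ell_1$-norm.

Strong convexity is equivalent to the Lipschitz continuity of the per-slot dual gradient assumed in [1]. The cost need not separate across buses.

### B. The Benchmark

A schedule is causal if $b_t$ depends only on $s_1,\dots,s_t$ and an independent seed. The benchmark of [1, eq. (4)] is
$$\Phi^*(B):=\inf\{\langle C(b_t;s_t)\rangle:\ \text{causal schedules satisfying (1)}\}.\tag{2}$$
Let $\mathcal V_B$ be the set of convex functions on $Q_B$ that vanish at $0$ and are $G$-Lipschitz in $\ell_1$. Define
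$$F_v(q,s):=\min_{b\in\mathcal R,\ q+b\in Q_B}\{C(b;s)+v(q+b)\},\qquad \mathcal Tv(q):=\mathbb E F_v(q,s).\tag{3}$$

**Lemma 1:** There is $V\in\mathcal V_B$ with
$$\mathcal TV=V+\Phi^*(B).\tag{4}$$
The value $\Phi^*(B)$ does not depend on $q_1$, and it is convex and nonincreasing in $B$.

*Proof:* See Appendix A. ∎

## III. LAGRANGE DUALITY AND MULTIPLIER SCHEMES

### A. The Dual Problem

The response to a multiplier $\lambda$ is
$$b(\lambda;s):=\arg\min_{b\in\mathcal R}\{C(b;s)+\lambda^\top b\}.\tag{5}$$
Write $D(\lambda;s)$ for the minimum value and $D(\lambda):=\mathbb ED(\lambda;s)$. The response equals $\nabla D(\lambda;s)$ and is $(1/m)$-Lipschitz in $\lambda$. Since $0$ is interior to $\mathcal R$, the concave function $D$ tends to $-\infty$ at infinity. It therefore attains its maximum $\tilde\Phi$ on a compact convex set $\Lambda$.

Responses $b,b'$ to multipliers $\lambda,\lambda'\in\Lambda$ have mean zero and satisfy $m\|b-b'\|^2\le-(\lambda-\lambda')^\top(b-b')$. Taking expectations shows that they coincide almost surely. Call this common response $\xi(s)$, and put $\xi_t:=\xi(s_t)$ and $e_t:=b_t-\xi_t$. Then $\mathbb E\xi=0$ and $\mathbb EC(\xi;s)=\tilde\Phi$. For all $\lambda\in\Lambda$ and $b\in\mathcal R$,
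$$\ell_\lambda(b;s):=C(b;s)-C(\xi;s)+\lambda^\top(b-\xi)\ge\tfrac m2\|b-\xi\|^2.\tag{6}$$
The partial sums of $b_t$ are bounded, so every feasible schedule satisfies
$$\langle C(b_t;s_t)\rangle=\tilde\Phi+\langle\ell_\lambda(b_t;s_t)\rangle.\tag{7}$$
We record a standard consequence.

**Proposition 1:** The function $\gamma(B):=\Phi^*(B)-\tilde\Phi$ satisfies $0\le\gamma(B)\le K/B$.

*Proof:* Nonnegativity follows from (6) and (7). The schedule $q_{t+1}=\Pi_B(q_t+\xi_t)$ satisfies $(q^i_t+\xi^i_t)^2\ge(q^i_{t+1})^2+2B|e^i_t|$. Hence $\langle|e_t^i|\rangle\le\bar b^2/(2B)$, and Lipschitz continuity gives the upper bound. ∎

### B. Multiplier Schemes

A *multiplier scheme* chooses $\lambda_t$ from $s_1,\dots,s_{t-1}$ and its seed. It executes $b(\lambda_t;s_t)$ whenever this is feasible. Otherwise it may make any feasible causal repair. Its memory and computation are unrestricted, and it may know the state distribution.

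This class contains SDG. It also contains OLAM, which repairs by projection and uses
$$\lambda_t=\hat\lambda_t+\mu_0q_t-\beta,\tag{8}$$
where $\mu_0>0$ is a stepsize and $\hat\lambda_t$ converges almost surely to the dual maximizer.

Let $\Phi^{\rm M}(B)$ be the infimum of the average cost over all multiplier schemes. The *gap* of a scheme is its cost minus $\Phi^*(B)$. The *capacity needed for gap $\mu$* is the threshold beyond which the gap remains at most $\mu$.

## IV. LEARNING-AIDED PRICING

### A. Envelope Pricing

Set aside a reserve $\rho:=G/m+\bar b$ at each end of each battery. Given $v\in\mathcal V_{B-\rho}$, use the multiplier
$$\lambda_t=m(q_t-y_t),\qquad y_t:=\arg\min_{y\in Q_{B-\rho}}\Big\{v(y)+\tfrac m2\|q_t-y\|^2\Big\}.\tag{9}$$
This is the gradient of the Moreau envelope of $v$.

> **Algorithm 1: Envelope pricing**
>
> **Initialize** $v=0$. **For** $t=1,2,\dots$:
> 1. If $\tau=t-1$ is a power of two, let $\hat{\mathcal T}$ and $\hat\Phi$ be (3) and (2) on $Q_{B-\rho}$ under the empirical law of $s_1,\dots,s_\tau$. Choose $v\in\mathcal V_{B-\rho}$ with $\|\hat{\mathcal T}v-v-\hat\Phi\|_\infty\le1/\tau$.
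> 2. Compute $\lambda_t$ from (9).
> 3. Observe $s_t$ and execute $b(\lambda_t;s_t)$.

*Remark 1:* Step 1 solves a dynamic program, so Algorithm 1 shows what is achievable but is not claimed to be efficient for large $N$. The use of a Moreau envelope as a potential for explicit stochastic steps comes from stochastic optimization [14].

### B. A Closed-Form Distributed Rule

In [1], grid exchange is unconstrained and linearly priced. Eliminating it reduces the test cost [1, eq. (32)] to
$$C(b;s)=\sum_i\Big(\alpha^ib^i+\tfrac{m_i}2(b^i)^2\Big),\tag{10}$$
where the random price $\alpha^i$ includes the linear wear coefficient. Let $\hat\alpha^i_t$ be the sample mean of past values of $\alpha^i$. Let $\hat\sigma^2_{i,t}$ be the sample variance of past values of $\alpha^i/m_i$. For a constant $a>0$, each bus uses
$$\lambda^i_t=-\hat\alpha_t^i+m_i\hat\sigma_{i,t}^2\,\theta\tan(\theta q^i_t),\qquad\theta:=\frac{\pi}{2(B+a)},\tag{11}$$
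and repairs by projection. This takes constant work per bus and slot. The tangent drift is known to be optimal for confining Brownian motion to an interval at quadratic cost [15].

## V. OPTIMALITY AND LIMITS OF MULTIPLIER SCHEMES

The following assumptions are used only where stated.

**(as3)** (a) Every battery is active: no entry of $\xi$ vanishes almost surely. (b) There is $r>0$ such that, whenever $0<\operatorname{dist}(\lambda,\Lambda)\le r$, the response $b(\lambda;s)$ is almost surely an interior point of $\mathcal R$ at which $C(\cdot;s)$ is differentiable.

**(as4)** For some $\lambda^*\in\Lambda$ and $\eta,r_0>0$, every $D(\cdot;s)$ is $\eta$-strongly concave on the ball $\|\lambda-\lambda^*\|\le r_0$.

Assumption (as3) is the nondegeneracy condition. Assumption (as4) is a local form of the strong concavity assumed in [1], and it implies (as3b) (see Appendix F).

**Theorem 1:** Under (as1)–(as2) and for every $B>\rho$, Algorithm 1 never needs a repair, and its average cost is at most $\Phi^*(B-\rho)$.

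*Proof:* See Appendix B. ∎

For the converse, take $V$ from Lemma 1 and define the loss in slot $t$ by
$$\Delta_t:=\mathbb E_t[C(b_t;s_t)+V(q_{t+1})]-V(q_t)-\Phi^*(B).\tag{12}$$
By (4), $\Delta_t\ge0$, and the gap equals $\langle\Delta_t\rangle$. Let $h(z):=\max_{\lambda\in\Lambda}\lambda^\top z$. The next lemma says that, over long distances, the slopes of $V$ are nearly dual optimal.

**Lemma 2:** For each $\epsilon>0$ there is $K_\epsilon$, independent of $B$, such that
$$V(q)-V(q')\le h(q-q')+\epsilon\|q-q'\|+K_\epsilon\qquad\text{for all }q,q'\in Q_B.\tag{13}$$

*Proof:* See Appendix C. ∎

The main step is to show that every approach to a capacity limit forces a fixed loss. Away from the limits, a multiplier that loses little must lie close to $\Lambda$. Such a multiplier gives the batteries almost no drift, so they return to the limit many times. By (13), the decrease in $V$ cannot pay for these returns.

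**Lemma 3:** Under (as1)–(as3), there are $R\ge1$, $n\ge1$, $\delta>0$, and $B_0$ such that, for $B\ge B_0$, every multiplier scheme satisfies
$$\sum_{j=t}^{t+n-1}\mathbb E_t\Delta_j\ge\delta\qquad\text{whenever }d(q_t)<R.\tag{14}$$

*Proof:* See Appendix D. ∎

**Theorem 2:** Under (as1)–(as3), there is $\rho_0>0$ such that, for all large $B$,
$$\Phi^*(B-\rho_0)\le\Phi^{\rm M}(B)\le\Phi^*(B-\rho).\tag{15}$$

*Proof:* The upper bound is Theorem 1. Consider a multiplier scheme with gap $g$, and let $I_t:=\mathbf 1\{d(q_t)<R\}$. Summing (14) gives $\langle I_t\rangle\le ng/\delta$.

The path $\Pi_{B-1}q_t$ is causal. Its increments lie entrywise between $0$ and $b_t$, so it is feasible for $Q_{B-1}$. Its cost in slot $t$ exceeds the scheme's by at most $GN(I_t+I_{t+1})$. Therefore
$$\Phi^*(B-1)\le\Phi^*(B)+g/\rho_0,\qquad\rho_0:=(1+2GNn/\delta)^{-1}.$$
By convexity,
$$\Phi^*(B)+g\ge(1-\rho_0)\Phi^*(B)+\rho_0\Phi^*(B-1)\ge\Phi^*(B-\rho_0).\qquad∎$$

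The best gap is thus governed by the *marginal* value of capacity. An analysis through $\tilde\Phi$, as in [1], cannot give a bound below $\gamma(B)$. In cases (ii) and (iii) below, that bound is too large by a factor of order $B$.

**Theorem 3:** Assume (as1)–(as2), and let $B\to\infty$.

(i) In all cases, $\Phi^{\rm M}(B)-\Phi^*(B)=\mathcal O(B^{-2})$.

(ii) Under (as3a) and (as4), $\Phi^{\rm M}(B)-\Phi^*(B)=\Theta(B^{-3})$. The capacity needed for gap $\mu$ is $\Theta(\mu^{-1/3})$.

(iii) Under (as3), if $\Lambda$ has more than one point and $\operatorname{Cov}(\xi)$ is nonsingular, then $\Phi^{\rm M}(B)-\Phi^*(B)=\Theta(B^{-2})$. The capacity needed is $\Theta(\mu^{-1/2})$.

Algorithm 1 attains all three upper bounds.

*Proof:* See Appendix F. ∎

**Theorem 4:** Consider the cost (10) under (as1). Suppose the vector with entries $(\mathbb E\alpha^i-\alpha^i)/m_i$ has its support in the interior of $\mathcal R$, and that these entries have variances $\sigma_i^2>0$. Then
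$$\Phi^*(B)=\tilde\Phi+\frac{\pi^2}{8B^2}\sum_im_i\sigma_i^4+\mathcal O(B^{-3}).\tag{16}$$
For each sufficiently large constant $a$, rule (11) has gap $\Theta(B^{-3})$. OLAM has gap $\Omega(B^{-2}\log B)$, uniformly over $\mu_0$ and $\beta$.

*Proof:* See Appendix G. ∎

## VI. ANALYTICAL EXAMPLES

*The test system of [1].* Prices are uniform on $[12,18]$, $m_i=1$, and the rate limits are about $7$. Each $\xi^i$ is then uniform on $[-3,3]$, so Theorem 4 applies with $\sigma_i^2=3$. Finite capacity costs $9\pi^2/(8B^2)+\mathcal O(B^{-3})$ per battery under optimal control. Rule (11) adds a fraction $\Theta(1/B)$ to this loss, whereas OLAM multiplies it by $\Omega(\log B)$. These statements are asymptotic and do not rank the schemes at the capacity simulated in [1].

*A spread between buying and selling prices.* Take one bus whose renewable surplus $s$ is nonconstant, has mean zero, and is supported in the interior of $\mathcal R$. Let the exchange $p=b-s$ cost $\alpha p+\omega|p|+p^2/2$, with constants $\alpha$ and $\omega>0$. Then $\xi=s$ and $\Lambda=[-\alpha-\omega,-\alpha+\omega]$. Just outside $\Lambda$, the exchange is small and nonzero, so (as3) holds. By Theorem 3(iii), the exponent in part (i) cannot be improved.

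## VII. CONCLUSION

For nondegenerate, strongly convex storage problems with i.i.d. states, fixing the multiplier before each slot forfeits a constant amount of a large battery. With locally strongly concave duals, the capacity requirement of [1] can consequently be reduced to order $\mu^{-1/3}$, and no multiplier scheme can reduce it further. We leave open the leading constant, efficient schemes for coupled costs, and multipliers that must be held for several slots.

## APPENDIX A: PROOF OF LEMMA 1

Partial minimization and expectation preserve convexity. To check the Lipschitz bound, let $b$ attain $F_v(q,s)$, and set $b':=\Pi_B(q'+b)-q'$ for $q'\in Q_B$. Entrywise, $b'$ lies between $0$ and $b$, and $q'+b'$ lies between $q'+b$ and $q+b$. Hence $b'\in\mathcal R$ and
$$\|b'-b\|_1+\|(q'+b')-(q+b)\|_1=\|q'-q\|_1.$$
This gives $F_v(q',s)\le F_v(q,s)+G\|q'-q\|_1$.

Thus $v\mapsto\mathcal Tv-\mathcal Tv(0)$ maps $\mathcal V_B$ continuously into itself. That set is convex and compact in the uniform norm, so Schauder's theorem gives $V$ with $\mathcal TV-V$ constant. Telescoping shows that this constant bounds every average cost from below and is attained by the minimizers in (3), from any $q_1$.

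Monotonicity in $B$ is immediate. Convexity follows by taking convex combinations of schedules. ∎

## APPENDIX B: PROOF OF THEOREM 1

*Feasibility.* If $q_t^i>B-\bar b$, then $\lambda_t^i>m(\rho-\bar b)=G$, so battery $i$ discharges. If $q^i_t<-B+\bar b$, it charges. In all other cases no admissible step leaves $[-B,B]$.

*One slot.* In this appendix, $F_v$, $\mathcal T$, and $V$ refer to $Q_{B-\rho}$. Let $W_v(q_t)$ be the minimum value in (9), and let $b^*$ attain $F_v(y_t,s_t)$. Using $y_t+b^*$ as a candidate in $W_v(q_{t+1})$ gives
$$W_v(q_{t+1})\le v(y_t+b^*)+\tfrac m2\|q_t-y_t\|^2+\lambda_t^\top(b_t-b^*)+\tfrac m2\|b_t-b^*\|^2.$$
Since $b_t$ minimizes the strongly convex function in (5),
$$C(b_t;s_t)+\lambda_t^\top(b_t-b^*)+\tfrac m2\|b_t-b^*\|^2\le C(b^*;s_t).$$
Adding the two inequalities yields
$$C(b_t;s_t)+W_v(q_{t+1})-W_v(q_t)\le F_v(y_t,s_t)-v(y_t).\tag{17}$$

*Learning.* Let $\epsilon_\tau:=\sup_v\|\hat{\mathcal T}v-\mathcal Tv\|_\infty$. The maps $(v,y)\mapsto F_v(y,s)$ are uniformly bounded and uniformly Lipschitz on a compact set. The law of large numbers, applied on finite nets, gives $\mathbb E\epsilon_\tau\to0$.

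Acting greedily for $V$ under the empirical law shows that $\hat\Phi\le\max(\hat{\mathcal T}V-V)\le\Phi^*(B-\rho)+\epsilon_\tau$. The right side of (17) therefore has conditional mean at most $\Phi^*(B-\rho)+2\epsilon_\tau+1/\tau$. (Choosing $v$ from a countable dense set makes Step 1 measurable.)

The functions $W_v$ are uniformly bounded on $Q_B$, and $v$ changes $\mathcal O(\log T)$ times in $T$ slots. Averaging (17) completes the proof. ∎

## APPENDIX C: PROOF OF LEMMA 2

We use the standard device of mollifying a subsolution. Let $Z$ have a fixed smooth density supported in $[-1,1]^N$, and put $V_H(q):=\mathbb EV(q+HZ)$ on $Q_{B-H}$. Since $V$ is Lipschitz, $|V_H-V|\le KH$ and $\|\nabla^2V_H\|\le K/H$.

Take $q\in Q_{B-H-\bar b}$, $\lambda:=\nabla V_H(q)$, and $b:=b(\lambda;s)$. This action is feasible at every point $q+HZ$. Applying (4) at those points and averaging over $Z$ gives
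$$\tilde\Phi\le\Phi^*(B)\le\mathbb E[C(b;s)+V_H(q+b)-V_H(q)]\le D(\lambda)+K/H.$$
For $H$ large, depending on $\epsilon$ but not on $B$, this forces $\operatorname{dist}(\lambda,\Lambda)\le\epsilon$. Integrating along a segment, we obtain
$$V_H(p)-V_H(p')\le h(p-p')+\epsilon\|p-p'\|\qquad\text{for }p,p'\in Q_{B-H-\bar b}.$$
Apply this to the projections of $q,q'$ onto the smaller box. Passing back to $V$, $q$, and $q'$ changes both sides by an amount bounded independently of $B$. If $B\le H+\bar b$, then (13) holds after enlarging $K_\epsilon$. ∎

## APPENDIX D: PROOF OF LEMMA 3

**Step 1: Away from the limits, a small loss forces a small correction.** We find $R\ge\max\{1,\bar b\}$ and $B_1$ with the following property. For every $\epsilon>0$ there is $K'_\epsilon$ such that, for $B\ge B_1$,
$$\mathbb E_t\|e_t\|\le\epsilon+K'_\epsilon\Delta_t\qquad\text{whenever }d(q_t)\ge R.\tag{18}$$
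No repair occurs in such a slot. If $\operatorname{dist}(\lambda_t,\Lambda)\le m\epsilon$, then $\|e_t\|\le\epsilon$. Since $e_t$ is bounded, it suffices to bound $\Delta_t$ away from zero in the two remaining cases.

*Case 1: $\operatorname{dist}(\lambda_t,\Lambda)\ge r$.* Put $u:=\mathbb E_tb_t=\nabla D(\lambda_t)$. The difference $\tilde\Phi-D$ has a positive minimum on the compact set at distance $r$ from $\Lambda$. Concavity along the ray from the nearest point of $\Lambda$ then gives $\|u\|\ge u_0$ for a constant $u_0>0$.

Let $\epsilon_0:=mu_0/4$ and $k:=R/\bar b$, so that $q_t-ku\in Q_B$. Jensen's inequality, convexity, and (13) give
$$V(q_t)-\mathbb E_tV(q_{t+1})\le V(q_t)-V(q_t+u)\le\frac{V(q_t-ku)-V(q_t)}k\le h(-u)+\epsilon_0\|u\|+\frac{K_{\epsilon_0}}k.$$
Using (6) with the multiplier that attains $h(-u)$ gives $\mathbb E_tC(b_t;s_t)\ge\tilde\Phi+h(-u)+\frac m2\|u\|^2$. Consequently,
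$$\Delta_t\ge mu_0^2/4-K_{\epsilon_0}/k-\gamma(B)\ge mu_0^2/8$$
once $R$ and $B_1$ are large. These choices do not depend on $\epsilon$.

*Case 2: $m\epsilon\le\operatorname{dist}(\lambda_t,\Lambda)\le r$.* Consider all pairs $(\lambda,v)$ in which $\lambda$ lies in this range and $v$ is a convex, $G$-Lipschitz function on $\mathcal R$ with
$$v(0)=0,\qquad\mathbb E\min_b\{C(b;s)+v(b)\}\ge\tilde\Phi.$$
These pairs form a compact set that does not depend on $B$. With $b_\lambda:=b(\lambda;s)$, define the continuous nonnegative function
$$J(\lambda,v):=\mathbb E[C(b_\lambda;s)+v(b_\lambda)]-\mathbb E\min_b\{C(b;s)+v(b)\}.$$
By (4), the pair $(\lambda_t,\,V(q_t+\cdot)-V(q_t))$ belongs to the set, and $J$ equals $\Delta_t$ there.

Suppose $J(\lambda,v)=0$. Then $b_\lambda$ almost surely minimizes $C(\cdot;s)+v$. By (as3b), $\nabla C(b_\lambda;s)=-\lambda$, so $\lambda$ is a subgradient of $v$ at $b_\lambda$. Comparison with $v(0)=0$ gives $v(b_\lambda)\le\lambda^\top b_\lambda$. Hence
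$$\tilde\Phi\le\mathbb E[C(b_\lambda;s)+v(b_\lambda)]\le D(\lambda),$$
which contradicts $\lambda\notin\Lambda$. So $J$ has a positive minimum, and (18) follows.

**Step 2: Visits to a limit force corrections.** This step holds for any feasible causal schedule and any fixed $R$. With sums over $j=t,\dots,t+n-1$, define
$$S:=\sum\mathbb E_t\|e_j\|,\quad X:=\sum\mathbb E_t\|e_j\|^2,\quad L:=\sum\mathbb E_t\mathbf 1\{d(q_j)<R\},\quad A:=\sum\mathbb E_t\Delta_j.$$
Suppose $d(q_t)<R$, say $q_t^i>B-R$; the lower limit is symmetric. Put $Y:=\sum\xi^i_j$. Feasibility gives $\sum\|e_j\|\ge Y^+-R$. By (as3a) and Hölder's inequality,
$$2\,\mathbb EY^+=\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge2c_1\sqrt n$$
for some $c_1>0$. Thus
$$S\ge c_1\sqrt n-R.\tag{19}$$
Fix $n_0$ with $c_1\sqrt{n_0}-R\ge1$. By (19) and Cauchy–Schwarz, each visit to $\{d<R\}$ starts a window of $n_0$ slots whose expected squared corrections sum to at least $1/n_0$. Each slot lies in at most $n_0$ such windows. Hence, for every $n$ and every starting level,
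$$L\le n_0+n_0^2X.\tag{20}$$

**Step 3: The value function cannot pay for the corrections.** Let $z:=\mathbb E_tq_{t+n}-q_t=\sum\mathbb E_te_j$, so that $\|z\|\le S$. Telescoping (12), and then using Jensen's inequality and (13), gives for any $\epsilon_1>0$
$$\sum\mathbb E_t[C(b_j;s_j)-\tilde\Phi]\le h(-z)+\epsilon_1S+K_{\epsilon_1}+n\gamma(B)+A.$$
By (6), with the multiplier that attains $h(-z)$, the left side is at least $h(-z)+\frac m2X$. Therefore
$$\tfrac m2X\le\epsilon_1S+K_{\epsilon_1}+n\gamma(B)+A.\tag{21}$$

**Step 4: Choice of constants.** The constant $\bar e:=2\bar b\sqrt N$ bounds $\|e_j\|$. Applying (18) with $\epsilon=1/n$ gives
$$S\le\bar eL+1+K'_{1/n}A.$$
Insert (20) and (21) with $\epsilon_1:=m/(4\bar en_0^2)$. The resulting term $S/2$ can be moved to the left, which leaves
$$S\le K_1(1+n\gamma(B))+K_2(n)A.$$
Here $K_1$ depends on neither $n$ nor $B$, and $K_2(n)$ does not depend on $B$.

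Fix $n$ with $c_1\sqrt n-R\ge2K_1+1$. By Proposition 1, choose $B_0\ge B_1$ so that $n\gamma(B)\le1$ for $B\ge B_0$. If $d(q_t)<R$, then (19) gives $A\ge\delta:=1/K_2(n)$. ∎

## APPENDIX E: A SCALAR CONFINEMENT LEMMA

**Lemma 4:** Let $\xi_t$ be bounded i.i.d. scalars with mean zero and variance $\sigma^2>0$, each independent of the past. Let $q_{t+1}=q_t+\xi_t+e_t$. For each sufficiently large constant $a$, with $\theta$ as in (11), the following hold.

(i) Every causal schedule confined to $[-B,B]$ has $\liminf_TT^{-1}\sum_{t\le T}\mathbb Ee_t^2\ge\sigma^4\theta^2-\mathcal O(B^{-3})$.

(ii) The rule $q_{t+1}=\Pi_B(q_t+\xi_t-\sigma^2\theta\tan(\theta q_t))$ has $\langle e_t^2\rangle\le\sigma^4\theta^2+\mathcal O(B^{-3})$.

*Proof:* We compare generators by Taylor expansion, as in [9], [10]. Rescale so that $\sigma=1$, and let $\kappa:=\mathbb E\xi^3$. Put
$$u:=\theta\tan(\theta q),\qquad w:=\theta\sec(\theta q).$$
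Then $u'=w^2$, $w'=uw$, and $w^2=u^2+\theta^2$. With $x:=B+a-|q|$, we have $1/x\le w\le\pi/(2x)$. So, for large $a$, $w$ is small on $|q|\le B+a/2$ and changes by a bounded factor over one step from $[-B,B]$.

Let $\mathcal Lf:=\frac12f''-uf'$. If $f'=w^2g$, then $\mathcal Lf=\frac12w^2g'$. With $\psi(y):=\int_0^y\cos^2z\,dz$, define three functions by
$$W_0'=u,\qquad W_1'=-\tfrac{2\kappa}3w^2\log w,\qquad U'=w^2\psi(\theta q)(1-\sqrt w).$$
Direct differentiation gives
$$\mathcal LW_0+\tfrac12u^2=\tfrac12\theta^2,\qquad\mathcal LW_1=-\tfrac\kappa6W_0''',\tag{22}$$
$$\mathcal LU=\tfrac12\theta^3(1-\sqrt w)-\tfrac14\psi(\theta q)\sin(\theta q)\,w^{7/2}\le K\theta^3-cw^{7/2}.\tag{23}$$
For the inequality, note that $\psi(\theta q)\sin(\theta q)$ is nonnegative and is bounded away from zero when $|\theta q|\ge\pi/4$. Otherwise $w\le\sqrt2\,\theta$.

For $1\le k\le4$, we have
$$W_0^{(k)}=\mathcal O(w^k),\qquad W_1^{(k)}=\mathcal O(w^{k+1}|\log w|),\qquad U^{(k)}=\mathcal O(w^{k+1}).$$
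All constants so far are uniform in $B$ and in large $a$.

(i) The function $P:=W_0+W_1-U$ has $P''=w^2(1+\mathcal O(w|\log w|))>0$ on $|q|\le B+a/2$. By convexity, every feasible $e$ satisfies
$$\tfrac12e^2+P(q+\xi+e)\ge P(q+\xi)-\tfrac12P'(q+\xi)^2.$$
Taylor's theorem gives
$$\mathbb EP(q+\xi)=P+\tfrac12P''+\tfrac\kappa6W_0'''+\mathcal O(w^4|\log w|),$$
$$\mathbb EP'(q+\xi)^2=u^2+2u(W_1'-U')+\mathcal O(w^4\log^2w).$$
By (22) and (23), for large $a$,
$$\mathbb E_t[\tfrac12e_t^2+P(q_{t+1})]-P(q_t)\ge\tfrac12\theta^2-\mathcal LU-Kw^4\log^2w\ge\tfrac12\theta^2-K\theta^3.$$
Averaging proves (i).

(ii) Let $z:=q+\xi-u(q)$. Since $U$ increases with $|q|$, for large $a$ we have
$$\mathbb EU(\Pi_Bz)-U(q)\le\mathbb EU(z)-U(q)=\mathcal LU+\mathcal O(w^4)\le K\theta^3-cw^{7/2}.$$
Hence $\langle w(q_t)^{7/2}\rangle=\mathcal O(\theta^3)$. For $W:=W_0+W_1$, Taylor's theorem and (22) give
$$\tfrac12u^2+\mathbb EW(z)-W(q)=\tfrac12\theta^2+\mathcal O(w^4|\log w|).$$
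Now fix $a$. Projection can occur only within a bounded distance of $\pm B$, where $w$ is bounded below independently of $B$. It changes $\frac12e^2$ and $W$ by bounded amounts. Therefore
$$\mathbb E_t[\tfrac12e_t^2+W(q_{t+1})]-W(q_t)\le\tfrac12\theta^2+Kw(q_t)^{7/2},$$
with $K$ depending on $a$. Averaging proves (ii). ∎

## APPENDIX F: PROOF OF THEOREM 3

*Reduction to the order of $\gamma$.* For $B\ge2\rho$ and $k>1$, convexity gives
$$\gamma(B-\rho)-\gamma(B)\le\frac{2\rho}B\gamma(B/2),\qquad\gamma(B-\rho_0)-\gamma(B)\ge\rho_0\frac{\gamma(B)-\gamma(kB)}{(k-1)B}.$$
The first inequality, Theorem 1, and Proposition 1 prove (i). If (as3) holds and $\gamma(B)=\Theta(B^{-p})$ with $p>0$, then (15) and a large fixed $k$ give a gap of $\Theta(B^{-p-1})$. It remains to find $p$, and to verify (as3b) in case (ii).

*Lower bounds on $\gamma$.* This step is the storage analogue of [6]. For a unit vector $\zeta$ and any feasible causal schedule,
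$$\mathbb E_t(\zeta^\top q_{t+1})^2-(\zeta^\top q_t)^2\ge\operatorname{Var}(\zeta^\top\xi)-K(B+1)\,\mathbb E_t|\zeta^\top e_t|.$$
If the variance is positive and $B\ge1$, it follows that
$$\langle|\zeta^\top e_t|\rangle\ge c/B.\tag{24}$$
Under (as3a), combining (6), (7), and (24) gives $\gamma(B)\ge c/B^2$.

In case (iii), choose $\lambda$, $\zeta$, and $\omega>0$ with $\lambda\pm\omega\zeta\in\Lambda$. Applying (6) at these two points gives $\ell_\lambda(b_t;s_t)\ge\omega|\zeta^\top e_t|$. Hence $\gamma(B)\ge c/B$. Together with Proposition 1, this proves (iii).

*(as4) implies (as3b).* Extend $C(\cdot;s)$ by $+\infty$ outside $\mathcal R$. Its subdifferential at $b$ is the convex set $\{-\lambda:b(\lambda;s)=b\}$. Under (as4), the response map is injective on the ball. So for $\lambda$ in the open ball, the subdifferential at $b(\lambda;s)$ is a single point. A convex function with a unique subgradient at a point is finite near that point and differentiable there [16, Th. 25.1]. This is (as3b).

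*Upper bound on $\gamma$ under (as4).* By conjugacy, $C(\xi+e;s)=\sup_\lambda\{D(\lambda;s)-\lambda^\top(\xi+e)\}$. At $\lambda=\lambda^*+z$ with $\|z\|\le r_0$, the expression in braces is at most
$$C(\xi;s)-\lambda^{*\top}e-z^\top e-\tfrac\eta2\|z\|^2,$$
with equality at $z=0$. If $\|e\|\le\eta r_0/2$, its values on the sphere $\|z\|=r_0$ do not exceed its value at the center. By concavity, the supremum may then be restricted to the ball.

Thus $\xi+e\in\mathcal R$ and $\ell_{\lambda^*}(\xi+e;s)\le\|e\|^2/(2\eta)$ for such $e$. By Lipschitz continuity, $\ell_{\lambda^*}(b;s)\le K\|b-\xi\|^2$ on all of $\mathcal R$.

Apply the rule of Lemma 4(ii) to each battery. Its drift is at most $\operatorname{Var}(\xi^i)/a$ in absolute value, so it respects $\mathcal R$ for large $a$. Equation (7) gives $\gamma(B)\le K/B^2$, which proves (ii). ∎

## APPENDIX G: PROOF OF THEOREM 4

Here $\lambda^*=-\mathbb E\alpha$, $\xi^i=(\mathbb E\alpha^i-\alpha^i)/m_i$, and $\ell_{\lambda^*}=\frac12\sum_im_i(e^i)^2$. Assumptions (as2)–(as4) hold, and Lemma 4 with (7) gives (16).

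The estimates in (8) and (11) converge almost surely. For fixed $B$, the executed step is bounded and Lipschitz in the multiplier, and all test functions used are Lipschitz. Estimation errors therefore vanish from time averages, and we may replace the estimates by their limits.

Lemma 4 now bounds the gap of (11) by $\mathcal O(B^{-3})$. Theorem 3(ii) gives the matching lower bound.

For OLAM, consider one bus. Before projection, its step is $\xi-u(q)$ clipped to the rate limits, where $u$ is affine with slope $\nu>0$. Let $\Gamma:=\langle e_t^2\rangle$. By (7) and (16), it suffices to prove $\Gamma\ge cB^{-2}\log B$. We may assume $\Gamma\le B^{-3/2}$, and (24) gives $\Gamma\ge cB^{-2}$.

By (20), $f:=\langle\mathbf 1\{d(q_t)<\bar b\}\rangle\le K\Gamma$. When $d(q_t)\ge\bar b$, the slack rate limits give $|e_t|\ge c\min\{|u|,1\}$. Hence
$$\langle\min\{u(q_t)^2,1\}\rangle\le K\Gamma.\tag{25}$$

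*The slope is small.* Let $\phi'$ be $u$ clipped to $[-1,1]$. Then $\phi$ is convex, and for $|b|\le\bar b$,
$$\phi(q+b)-\phi(q)\ge\phi'(q)b+c\min\{\nu,1\}\,b^2\,\mathbf 1\{|u(q)|\le\tfrac12\}.$$
By (25), the time average of $|\phi'(q_t)\mathbb E_tb_t|=|\phi'(q_t)\mathbb E_te_t|$ is at most $K\Gamma$. The time average of $b_t^2\mathbf 1\{|u|\le\frac12\}$ is at least $\sigma^2-K\sqrt\Gamma$. Telescoping gives $\nu\le K\Gamma$ for large $B$.

By (25), $|u|\le K\sqrt\Gamma$ at some point of $[-B,B]$. Therefore
$$\max|u|\le K\sqrt\Gamma+2B\nu\le K_3B\Gamma.$$
This tends to zero, so no rate clipping occurs.

*A small slope cannot keep the battery from its limits.* Let $k:=8K_3B\Gamma/\sigma^2$, which also tends to zero. When $d(q)\ge\bar b$, the expected increment of $\cosh(kq)$ is at least
$$\cosh(kq)\Big(\tfrac12k^2\sigma^2e^{-k\bar b}-k\max|u|\Big)\ge\tfrac14k^2\sigma^2.$$
Elsewhere it is at least $-Kke^{kB}$. Averaging gives $k(1-f)\le Kfe^{kB}$. Since $f\le K\Gamma$, this yields $B\le K\exp(KB^2\Gamma)$, and hence $\Gamma\ge cB^{-2}\log B$. No constant depends on $\mu_0$ or $\beta$. ∎
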